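# TILT: Optimal Polynomial-Time Client Sampling for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Federated Learning (FL) server hears from only some of its clients in each round, and their selection determines the variance of the model update. Importance sampling rules such as DELTA select clients by a scalar score. The best unbiased design can be far better, because it can select clients whose deviations cancel. We determine exactly how much of this gain an efficient algorithm can guarantee, for every participation rate and every profile of gradient diversities and local variances, assuming NP ≠ RP.

With nonnegative aggregation weights, none of the gain can be guaranteed, even when some design cancels the heterogeneity completely. With arbitrary weights, the limit is attained by a new unbiased sampler, TILT, which perturbs the weights by a Gaussian vector obtained from a semidefinite program. No efficient sampler, biased or unbiased, has a better guarantee. TILT can improve on every efficient nonnegative sampler by an arbitrarily large factor, and its relative advantage vanishes as the participation rate tends to zero.

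## 1 Introduction

In FL, a server trains a model by averaging updates from many clients [2]. Communication is expensive, so it estimates this average from a weighted cohort. The variance of that estimate governs the leading term of the convergence rate.

Wang, Guo, Lin and Tang [1] ask for the unbiased sampling scheme of least variance. Their scheme, DELTA, samples client $i$ in proportion to $(\alpha_1\zeta_i^2+\alpha_2\sigma_i^2)^{1/2}$. Here the *gradient diversity* $\zeta_i$ is the distance from the client's gradient to the global one, and $\sigma_i^2$ is its *local variance*.

Two issues keep their question open. **1) A scalar score cannot see cancellation between clients.** Score-based rules optimize individual probabilities, whereas the variance depends on the joint law of the cohort. **2) Rules that do use directions come with no comparison to the best design.** Clustered, balanced and greedy selection [4, 5, 8–10] help when the gradients have suitable structure, but it was not known how close any efficient rule can come to the optimum.

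**Toy Example and Motivation.** Take four noiseless clients with gradients $e_1,-e_1,e_2,-e_2$, and select two on average. All scores are equal, and independent importance sampling has variance $1/4$.

Now toss a coin and replace the unit target weights by $a=\mathbf 1\pm\tau(1,1,-1,-1)$. The weighted mean gradient does not change. Keeping client $i$ with probability $a_i/2$ is still unbiased, and the variance falls to $(1-\tau^2)/4$.

In a large population, a cancelling direction with entries $\pm1$ is hard to find, but one with Gaussian entries is easy to find. We show that Gaussian directions are all that an efficient algorithm can count on. Their tails make some weights negative, which is why the sign of the weights matters.

**Our contributions.**

- We propose TILT, an unbiased sampler with an explicit variance guarantee (Theorem 3.3).
- We prove that this guarantee is optimal among all efficient samplers, for every participation rate and profile (Theorem 3.4). Allowing bias does not improve it.
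- We prove that a DELTA-type score is optimal among efficient nonnegative samplers. If a fraction $\beta$ of the clients participates and $\zeta_i^2\le\rho\sigma_i^2$, their best approximation ratio is exactly $1+(1-\beta)\rho$ (Corollary 3.5).
- We transfer these limits to FedAvg (Corollary 4.1) and obtain the optimal hardness constant for Euclidean vector balancing (Corollary 3.8).

## 2 Related Work

Norm-based probabilities are optimal when clients are included independently [3] or their vectors are orthogonal [6]. Independent sampling is also minimax when only ranges of scalar outcomes are known [7]. The cube method [8], the Gram–Schmidt Walk [9] and low-rank thinning [10] do much better on nearly low-rank data. Their guarantees are in terms of dimension or spectrum.

The closest hardness results are due to Zhang [11] and Rao and Zhang [12]. For signings with prescribed marginals and an operator-norm objective, they prove that a small constant gap is NP-hard. To our knowledge, no exact threshold was known for that problem or for ours.

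**Table 1: Optimality results for sampling designs.**

| Class of samplers | Result | Source |
|---|---|---|
| Independent inclusion | Optimal probabilities | [3] |
| All unbiased, orthogonal vectors | Optimal design | [6] |
| Efficient, prescribed marginals, operator norm | Some constant gap is hard | [11, 12] |
| **Efficient, nonnegative weights** | **Exact limit $D_\beta$** | This paper |
| **Efficient, arbitrary weights** | **Exact limit $\Gamma_\beta$** | This paper |

Several of our tools are borrowed. The relaxation is of the perspective type used in sparse regression [18]. Scaled Gaussian rounding appears in [17]. Our last sampling stage is a variant of the local pivotal method [19, 20]. The reduction starts from Khot's Smooth Label Cover [15], and the subspace encoding and central limit test come from [13, 14]. Matching a semidefinite algorithm by a generic reduction follows the spirit of Raghavendra [16], although we do not use Unique Games.

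## 3 Theoretical Analysis and An Optimal FL Sampling Strategy

There are $m$ clients, and $\operatorname{av}$ denotes a uniform average over the indicated index. The server wants $\bar g=\operatorname{av}_i g_i$. It may select $n=\beta m$ clients on average, where $0<\beta<1$.

### 3.1 Assumptions

**Assumption 1 (Client updates).** A selected client uploads $g_i+\nu_i$. The $\nu_i$ are centered, independent of each other and of the selection, and $\mathbb E\|\nu_i\|^2=\sigma_i^2>0$. The deviations $\xi_i=g_i-\bar g$ have norms $\zeta_i>0$.

**Assumption 2 (Full information).** The sampler is given the Gram matrix $G$ of the $g_i$, the $\sigma_i^2$ and $\beta$, all rational.

Put $s_i=(\zeta_i^2+\sigma_i^2)^{1/2}$ and $\bar s=\operatorname{av}_i s_i$. The *profile* of an instance is the empirical distribution of the pairs $(\zeta_i,\sigma_i)$.

A weight vector $w\in\mathbb R^m$ selects the clients in its support and produces the estimate $\operatorname{av}_i w_i(g_i+\nu_i)$. Its mean squared error, multiplied by $m$, and its participation fraction are

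$$
\mathcal E(w)=\frac1m\Big\|\sum_i(w_i-1)g_i\Big\|^2+\operatorname{av}_i\sigma_i^2w_i^2,
\qquad r(w)=\frac{|\operatorname{supp}w|}{m}.
$$

A *design* is a random weight vector $W$. Its *rate* is $\mathbb E\,r(W)$ and its error is $V(W)=\mathbb E\,\mathcal E(W)$. It is *unbiased* if $\mathbb EW=\mathbf 1$. Let $\mathrm{OPT}$ be the infimum of $V$ over unbiased designs of rate at most $\beta$.

A sampler is *efficient* if it draws $W$ in randomized polynomial time. As usual in semidefinite rounding, the algorithm treats Gaussian draws and one-dimensional Gaussian integrals as exact.

### 3.2 Benchmarks and a Semidefinite Relaxation

With $p$ ranging over $(0,1]^m$ subject to $\operatorname{av}_i p_i\le\beta$, define

$$
\mathrm{Ney}_\beta=\min_p\operatorname{av}_i\frac{\sigma_i^2}{p_i},
\qquad
D_\beta=\min_p\operatorname{av}_i\Big(\frac{s_i^2}{p_i}-\zeta_i^2\Big).
$$

The first is the error of Neyman allocation when there is no heterogeneity. The second is attained at $p_i=\min\{1,s_i/\theta\}$ for a suitable $\theta$. This is the DELTA rule with equal coefficients, capped at one.

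For a matrix $X$, write $d_i=X_{ii}$ and $h=\langle G,X\rangle/m$. Consider

$$
\mathrm{SDP}=\min\Big\{h+\operatorname{av}_i\sigma_i^2(1+d_i):\ X\succeq0,\ \operatorname{av}_i\frac1{1+d_i}\le\beta\Big\}. \tag{1}
$$

**Lemma 3.1 (Relaxation).** $\mathrm{Ney}_\beta\le\mathrm{SDP}\le\mathrm{OPT}$.

*Proof.* For the first inequality take $p_i=1/(1+d_i)$. For the second take $X=\operatorname{Cov}W$, whose objective value is $V(W)$. It is feasible because $1=(\mathbb EW_i)^2\le\Pr(W_i\ne0)(1+d_i)$. ∎

The performance of our algorithm depends on $X$ only through the following data.

**Definition 3.2 (Template).** A template $\mathcal T$ consists of a rational $h\ge0$ and rational triples $(\zeta_j^2,\sigma_j^2,d_j)_{j\le J}$, called types. We require $\zeta_j,\sigma_j>0$, $d_j\ge0$ and $\bar d=\operatorname{av}_jd_j>0$. Its value and rate are

$$
R(\mathcal T)=h+\operatorname{av}_j\sigma_j^2(1+d_j),\qquad r(\mathcal T)=\operatorname{av}_j\frac1{1+d_j}.
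$$

Every rational feasible point of (1) gives a template of rate at most $\beta$, with one type per client.

Let $Z$ be standard normal and put $\phi_\theta(z)=\theta^2-(\theta-z)_+^2$. For $\tau,\theta\ge0$ define

$$
H(\tau,\theta)=\tau^2h+\operatorname{av}_j\Big[\sigma_j^2(1+\tau^2d_j)+\mathbb E\,\phi_\theta\big(s_j|1+\tau\sqrt{d_j}Z|\big)\Big],
$$

$$
\Gamma_\beta(\mathcal T)=\sup_{\theta\ge0}\ \inf_{\tau\ge0}\ \big[H(\tau,\theta)-\beta\theta^2\big]. \tag{2}
$$

Fixing $\tau=0$ in (2) gives $D_\beta$ (Lemma A.1), so $\Gamma_\beta\le D_\beta$.

### 3.3 Proposed Sampling Strategy: TILT

> **Algorithm 1: TILT**
>
> 1. Compute a feasible $X$ for (1) with value at most $(1+1/n)\,\mathrm{SDP}$.
> 2. Draw $(\tau,\theta)$ from the two-point law computed in Appendix B.
> 3. Draw $u\sim\mathcal N(0,X)$ and set $a=\mathbf 1+\tau u$.
> 4. Set $p_i=\min\{1,s_i|a_i|/\theta\}$, with $p_i=1$ if $\theta=0$.
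> 5. Return the pivotal rounding $W$ of $(a,p)$ from Lemma A.2, with $k=\lceil\sqrt n\rceil$.

We call the version with $\tau$ fixed at zero *pivotal DELTA*. It needs no semidefinite program.

**Theorem 3.3 (Variance of TILT).** Let $n\ge8$, and let $\mathcal T$ be the template of $X$. TILT is efficient and unbiased, has rate at most $\beta$, and satisfies

$$
V\le\Gamma_\beta(\mathcal T)+O\Big(\frac{\bar s^2}{\beta\sqrt n}\Big)
$$

with an absolute implied constant. The same holds for pivotal DELTA with $D_\beta$ in place of $\Gamma_\beta$. Its weights are nonnegative and sum to $m$.

The proof is in Appendix B.

### 3.4 Optimality of TILT and DELTA

Our main theorem turns any template into a family of hard instances. On them, the template's value is attained by an actual design, but the guarantee of TILT cannot be beaten efficiently.

**Theorem 3.4 (Matching hardness).** Fix a template $\mathcal T$, a rate $\beta$ and $\delta>0$. There is a polynomial-time map from Boolean formulas to instances that have the profile of $\mathcal T$, satisfy $\|\bar g\|^2\le\delta$, and have the following properties.

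- **Yes.** If the formula is satisfiable, there is an unbiased design that always has $r(W)=r(\mathcal T)$ and $\mathcal E(W)=R(\mathcal T)$. Its weights sum to $m$, and each client of type $j$ has weight $0$ or $1+d_j$.
- **No.** Otherwise every design of rate at most $\beta$, biased or not, has $V\ge\Gamma_\beta(\mathcal T)-\delta$. Every nonnegative one has $V\ge D_\beta-\delta$.

Unless NP = RP, no efficient sampler of rate at most $\beta$ has $V\le\Gamma_\beta(\mathcal T)-2\delta$ on all Yes instances. Likewise, no efficient nonnegative one has $V\le D_\beta-2\delta$ on all of them.

The sampler's rate $\beta$ may be much larger than $r(\mathcal T)$. The theorem is proved in Appendix C, and its consequences in Appendix D.

**Corollary 3.5 (Exact approximation thresholds).** Fix $\beta$ and any set $\mathcal P$ of profiles satisfying $\zeta_i^2\le\rho\sigma_i^2$. Put

$$
\alpha^*=\sup_{\mathcal T}\frac{\Gamma_\beta(\mathcal T)}{R(\mathcal T)},\qquad
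\alpha^+=\sup_{\mathcal P}\frac{D_\beta}{\mathrm{Ney}_\beta},
$$

where $\mathcal T$ ranges over templates with profile in $\mathcal P$ and rate at most $\beta$. On instances with profile in $\mathcal P$, as $m\to\infty$:

1. TILT achieves $(\alpha^*+o(1))\,\mathrm{OPT}$. No efficient sampler achieves a smaller constant unless NP = RP.
2. Pivotal DELTA achieves $(\alpha^++o(1))\,\mathrm{OPT}$. No efficient nonnegative sampler achieves a smaller constant unless NP = RP.
3. If $\mathcal P$ contains all such profiles, then $\alpha^+=1+(1-\beta)\rho$.

**Proposition 3.6 (Gain from tilting).**

1. Every template satisfies $D_\beta-17\operatorname{av}_js_j^2\le\Gamma_\beta\le D_\beta$. For a fixed profile, $\Gamma_\beta/D_\beta\to1$ as $\beta\to0$.
2. A template with one type and $h=0$ has $\Gamma_\beta<D_\beta$ for every $\beta$.
3. If moreover $\beta\ge0.85$, then $D_\beta\ge(1-\beta)s^2$, whereas

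$$
(1-\beta)^3s^2\le\Gamma_\beta\le2\sigma^2+7(1-\beta)^3s^2.
$$

**Remark 3.7 (The value of negative weights).** Suppose that all clients share $(\zeta,\sigma)$ and that $\mathrm{OPT}=\sigma^2/\beta$, so some design removes the heterogeneity. By the AM–HM inequality, every optimum of (1) has $h=0$ and $d_i=1/\beta-1$. Proposition 3.6 therefore describes TILT, up to the tolerance of the solver.

If $\beta\ge0.85$ and $\sigma^2\le(1-\beta)^3s^2$, then $\Gamma_\beta\le9(1-\beta)^2D_\beta$. Negative weights thus give an unbounded advantage. This advantage is purely computational, since the hard instances have an optimal design with equal positive weights.

A large gap to the optimum remains. Take one type with $h=0$, $\zeta=1$, $d=99$ and $\sigma$ small, and let $\beta=0.99$. No efficient sampler using 99% of the clients can then match a hidden design that uses 1%.

**Corollary 3.8 (Vector balancing).** For every $\delta>0$, given unit vectors $v_1,\dots,v_m$, it is NP-hard to distinguish these cases:

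- some $z\in\{\pm1\}^m$ has $\sum_iz_iv_i=0$;
- every $z\in\{\pm1\}^m$ has $\|\sum_iz_iv_i\|^2\ge(1-\delta)m$.

In the second case, every mean-zero random signing has $\|\operatorname{Cov}(\sum_iz_iv_i)\|_{\rm op}\ge1-\delta$.

Both constants are optimal. Uniform signs give expected squared norm $m$, and the Gram–Schmidt Walk gives operator norm at most $1$ [9]. This raises the constant in [11, Theorem 1.1] to its best possible value.

## 4 Consequences for Federated Averaging

Consider one local step, an $L$-smooth objective $f$ and a step size $\eta\le1/L$. Unbiased designs with $V\le\bar V$ give the standard bound [22]

$$
\operatorname{av}_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^*)}{\eta T}+\frac{L\eta\bar V}{m}.
$$

On quadratics the dependence on $V$ is exact, for any number of local steps. Let $F_i(x)=\frac12\|x\|^2+\langle\xi_i,x\rangle$, so that $\nabla f(x)=x$, and add independent noise to each local gradient.

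After $K$ local steps of size $\eta_L\in(0,1]$, client $i$ has moved by $-\gamma(x_t+\xi_i+\nu_i)$. Here $\gamma=1-(1-\eta_L)^K$, and $\nu_i$ is a fixed convex combination of the $K$ noise vectors. Suppose the round's weights $W_t$ sum to $m$ and are unbiased given the past. With server step $\eta$ and $\lambda=1-\eta\gamma$,

$$
\mathbb E\|\nabla f(x_{t+1})\|^2=\lambda^2\,\mathbb E\|\nabla f(x_t)\|^2+\frac{(1-\lambda)^2}{m}V(W_t). \tag{3}
$$

**Corollary 4.1 (Hardness throughout training).** Fix $\mathcal T,\beta,\delta,K$, rational step sizes and a horizon polynomial in $m$. Consider any sampler as above, of rate at most $\beta$ in each round, whose run can be simulated in polynomial time. It may know all the $F_i$ and the whole history.

Unless NP = RP, there is a Yes instance on which $V(W_t)>\Gamma_\beta(\mathcal T)-2\delta$ in every round, although a fixed design gives $V(W_t)=R(\mathcal T)$. For nonnegative samplers, $D_\beta$ replaces $\Gamma_\beta$.

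**Remark 4.2 (On the rate stated in [1]).** That paper states a FedDELTA rate whose $T^{-1/2}$ term is free of heterogeneity. This cannot hold in general. When all clients share $(\zeta,\sigma)$, DELTA is uniform sampling, and $V\ge(1-\beta)\zeta^2/\beta$. Its step sizes give $1-\lambda\asymp\sqrt{nK/T}$. For $\|x_0\|=1$ and large $T$, (3) then keeps the error at least of order $(1-\beta)\zeta^2\sqrt{K/(nT)}$ in every round. We use no result of [1].

## 5 Conclusions, Limitations, and Future Works

We have determined the best variance that efficient client sampling can guarantee. A score combining gradient diversity and local variance is optimal for nonnegative weights, and its Gaussian tilt is optimal for arbitrary weights.

The lower bounds are worst-case statements about large, high-dimensional populations. They leave room for large gains on clustered or low-rank gradients. TILT needs the Gram matrix and controls the cohort size only in expectation, and we have not evaluated it experimentally. Exact thresholds under a hard cap on the cohort size, or with stale gradients, remain open.

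## Appendix A: Techniques

**Lemma A.1 (Cost of one client).** For $z,\theta\ge0$,

$$
\phi_\theta(z)=\inf_{0<p\le1}\big[z^2(1/p-1)+\theta^2p\big]. \tag{4}
$$

For $z>0$ the infimum is attained at $p=\min\{1,z/\theta\}$. The function $\phi_\theta$ is nonnegative, nondecreasing and $2\theta$-Lipschitz, and

$$
2\theta z-z^2\le\phi_\theta(z)\le\min\{2\theta z,\theta^2\}.
$$

Moreover, with $B=\bar s^2/\beta$,

$$
D_\beta=\max_\theta\,[H(0,\theta)-\beta\theta^2]\le\operatorname{av}_i\sigma_i^2+B. \tag{5}
$$

*Proof.* Differentiating in $p$ gives (4), and the bounds follow from the definition of $\phi_\theta$.

By (4), $H(0,\theta)-\beta\theta^2\le\operatorname{av}_i(s_i^2/p_i-\zeta_i^2)$ for every feasible $p$. Equality holds for $p_i=\min\{1,s_i/\theta\}$ when $\theta$ is chosen so that $\operatorname{av}_ip_i=\beta$. The last inequality in (5) follows from $2\theta\bar s-\beta\theta^2\le B$. ∎

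**Lemma A.2 (Pivotal rounding).** Let $a\in\mathbb R^m$ have nonzero entries, let $p\in(0,1]^m$, and let $k\ge1$ be an integer. One can efficiently draw $W$ with $\mathbb EW=a$, with $\sum_iW_i=\sum_ia_i$, and with each $W_i$ between $0$ and $a_i/p_i$, such that

$$
\mathbb E\,r(W)\le\operatorname{av}_ip_i+\frac km,\qquad
V(W)\le\mathcal E(a)+\Big(1+\frac1k\Big)\operatorname{av}_is_i^2a_i^2\Big(\frac1{p_i}-1\Big).
$$

*Proof.* Start from $W=a$. Call $i$ *alive* while $W_i$ is strictly between $0$ and $c_i=a_i/p_i$.

Among any $k+1$ unit vectors, two have inner product at least $-1/k$, because their sum has nonnegative squared norm. So while more than $k$ clients are alive, two of them satisfy

$$
\|\xi_i-\xi_j\|^2\le(1+1/k)(\zeta_i^2+\zeta_j^2).
$$

Add $\gamma$ to $W_i$ and subtract it from $W_j$. Here $\gamma$ has mean zero and takes the two extreme values that keep both weights in their intervals. Each step removes an alive client, so there are at most $m$ steps.

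The process is a martingale that preserves the sum of the weights. A step changes $\sum_lW_lg_l$ by $\gamma(\xi_i-\xi_j)$. Orthogonality of the increments gives

$$
\mathbb E\Big\|\sum_i(W_i-a_i)g_i\Big\|^2\le(1+1/k)\sum_i\zeta_i^2\operatorname{Var}W_i .
$$

Hence $V(W)\le\mathcal E(a)+(1+1/k)\operatorname{av}_is_i^2\operatorname{Var}W_i$.

The ratio $W_i/c_i$ lies in $[0,1]$ and has mean $p_i$. Therefore $\operatorname{Var}W_i\le a_i^2(1/p_i-1)$ and $\Pr(W_i=c_i)\le p_i$. At most $k$ clients remain alive, which gives the bound on the rate. ∎

We use two published results.

**Smooth Label Cover** ([13, 15], in the form of [14, Theorem 2.1]). For all $\mu,\gamma>0$ there are integers $N,N',k_0$, with $k_0$ depending only on $\mu$, for which the following problem is NP-hard. The input is a regular graph on $\mathcal V$, with a map $\pi_{ev}:[N]\to[N']$ for each edge $e$ and endpoint $v$, such that:

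- every fibre of every map has at most $k_0$ elements;
- for each $v$ and labels $l\ne l'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$;
- every $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.

A labeling $\ell:\mathcal V\to[N]$ satisfies $e=vv'$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. The task is to decide whether some labeling satisfies all edges, or every labeling satisfies less than a $\mu$ fraction.

**Normal approximation** ([21, Chapter 3]). Let $Y_l$ be independent and centered, with total variance $\varsigma^2$ and $|Y_l|\le K_0$. Every 1-Lipschitz $F$ satisfies

$$
\Big|\mathbb EF\Big(\sum_lY_l\Big)-\mathbb EF(\varsigma Z)\Big|\le3K_0. \tag{6}
$$

This follows from the Wasserstein bound $3\varsigma^{-2}\sum_l\mathbb E|Y_l|^3$.

The next lemma is implicit in [14, Section 3]. We include their argument.

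**Lemma A.3 (Flat subspaces).** For every $\epsilon_0>0$ there are an integer $N$ and a polynomial-time map from formulas to rational subspaces $\mathcal C\subseteq(\mathbb R^N)^{\mathcal V}$ with the following properties. If the formula is satisfiable, $\mathcal C$ contains a tuple $(e_{\ell(v)})_v$ of standard basis vectors. Otherwise every $c\in\mathcal C$ satisfies

$$
\operatorname{av}_v\|c_v\|_\infty\le\epsilon_0\big(\operatorname{av}_v\|c_v\|_2^2\big)^{1/2}.
$$

*Proof.* Put $\epsilon=\epsilon_0/3$ and $\mu=\epsilon^{12}/64$. Let $\mathcal C$ consist of those $c$ for which, on every edge $e=vv'$, the sums of $c_v$ and $c_{v'}$ over corresponding fibres agree. A labeling that satisfies all edges gives an element of $\mathcal C$.

Suppose $c\in\mathcal C$ has $\operatorname{av}_v\|c_v\|_2^2=1$ and $\operatorname{av}_v\|c_v\|_\infty>3\epsilon$. Let

$$
\mathcal V_0=\{v:\|c_v\|_\infty\ge\epsilon,\ \|c_v\|_2\le1/\epsilon\}.
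$$

The vertices violating either one of these conditions contribute at most $\epsilon$ to $\operatorname{av}_v\|c_v\|_\infty$. So $\mathcal V_0$ contributes more than $\epsilon$ and has density at least $\epsilon^2$. It spans at least an $\epsilon^4/2$ fraction of the edges.

For $v\in\mathcal V_0$, the set $B_v=\{l:|c_v(l)|\ge\epsilon/(4k_0)\}$ has at most $16k_0^2/\epsilon^4$ elements. Choose $\gamma$ small in terms of $\epsilon$ and $k_0$. By a union bound, at least an $\epsilon^4/4$ fraction of all edges lie in $\mathcal V_0$ and have both maps injective on these sets.

Take such an edge $vv'$ and a label $l$ with $|c_v(l)|\ge\epsilon$. The sum over its fibre has absolute value at least $3\epsilon/4$. The corresponding fibre at $v'$ contains at most one element of $B_{v'}$, and its other elements contribute at most $\epsilon/4$. So it contains some $l'$ with $|c_{v'}(l')|\ge\epsilon/2$.

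Label each $v\in\mathcal V_0$ uniformly from $\{l:|c_v(l)|\ge\epsilon/2\}$, which has at most $4/\epsilon^4$ elements. The expected fraction of satisfied edges is at least $(\epsilon^4/4)^3=\mu$. Hence the formula is satisfiable. ∎

## Appendix B: Variance of TILT, Proof of Theorem 3.3

Program (1) is strictly feasible at $X=(2/\beta)I$, and its sublevel sets are bounded because $\sigma_i>0$. So the ellipsoid method performs step 1 in polynomial time.

For fixed $(\tau,\theta)$, let $a$ and $p$ be as in Algorithm 1. Almost surely all $a_i\ne0$. Define

$$
b=\mathbb E\operatorname{av}_ip_i,\qquad
c=\mathbb E\big[\mathcal E(a)+\operatorname{av}_is_i^2a_i^2(1/p_i-1)\big].
$$

We have $\mathbb E\,\mathcal E(a)=\tau^2h+\operatorname{av}_i\sigma_i^2(1+\tau^2d_i)$. Lemma A.1 therefore gives

$$
c+\theta^2b=H(\tau,\theta),\qquad c\ge\mathbb E\,\mathcal E(a)\ge\operatorname{av}_i\sigma_i^2. \tag{7}
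$$

**Choice of $\tau$.** Put $\varepsilon=B/\sqrt n$. Let $\theta^2$ run through a grid from $0$ to $25B/\beta$ with spacing at most $\varepsilon$. For each grid point, find $\tau_\theta$ with $H(\tau_\theta,\theta)\le\inf_\tau H(\tau,\theta)+\varepsilon$.

This takes polynomial time. For $\theta=0$ take $\tau_\theta=0$. Otherwise put $A_0=h+\operatorname{av}_i\sigma_i^2d_i>0$ and note three facts.

- Since $0\le\phi_\theta\le\theta^2$, only $\tau\le\theta/\sqrt{A_0}$ matters.
- Any $\tau\le\varepsilon/(2\theta\operatorname{av}_is_i\sqrt{d_i})$ can be replaced by $0$ at cost at most $\varepsilon$.
- In between, multiplying $\tau$ by $1+\gamma\le2$ changes each Gaussian law by at most $\gamma$ in total variation. It therefore changes $H$ by $O(\gamma\theta^2)$.

So a geometric grid of polynomial size suffices.

**Choice of $\theta$.** Put $\beta'=\beta-k/m$. Since $n\ge8$, we have $\beta'\ge\beta/2$. At $\theta=0$ we have $b=1$. Comparing with $\tau=0$ in (7) gives $\theta^2b\le2\theta\bar s+\varepsilon$ at every grid point. At the last one, $\theta=5\bar s/\beta$, this yields $b\le11\beta/25<\beta'$.

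So two adjacent grid points $\theta_1<\theta_2$ have values of $b$ on opposite sides of $\beta'$. Step 2 mixes the pairs $(\tau_{\theta_1},\theta_1)$ and $(\tau_{\theta_2},\theta_2)$ so that $\mathbb Eb=\beta'$.

**The bound.** By (2) and (7),

$$
\mathbb Ec\le\Gamma_\beta+\varepsilon+\mathbb E[\theta^2(\beta-b)]
\le\Gamma_\beta+2\varepsilon+\theta_1^2\frac km
\le\Gamma_\beta+52\varepsilon .
$$

By Lemma A.2, $\mathbb EW=\mathbb Ea=\mathbf 1$ and the rate is at most $\beta$. The same lemma and (5) give

$$
V\le\mathbb Ec+\frac1k\big(\mathbb Ec-\operatorname{av}_i\sigma_i^2\big)
\le\Gamma_\beta+52\varepsilon+\frac{B+52\varepsilon}{\sqrt n}
=\Gamma_\beta+O(\varepsilon).
$$

For pivotal DELTA, take $\tau_\theta=0$ throughout and use (5) in place of (2). Then $a=\mathbf 1$, so $W\ge0$ and $\sum_iW_i=m$. ∎

## Appendix C: Matching Hardness, Proof of Theorem 3.4

We first build a subspace $U$ of weight perturbations. It contains a sparse unbiased design in the Yes case, and only approximate Gaussian mixtures in the No case. We then build gradients that force every good weight vector to lie close to $\mathbf 1+U$ after averaging over small groups of clients.

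The construction has three constant parameters $\epsilon_0,\Lambda,M$, chosen in Section C.4.

### C.1 The subspace

Put $p_j=1/(1+d_j)$, and choose an integer $q\ge2$ with every $qp_j$ integral. Define

$$
\chi_j(b)=\mathbf 1[b\le qp_j]/p_j-1,\qquad b\in[q].
$$

This function has mean $0$ and mean square $d_j$, and $|\chi_j|\le q$.

Take $\mathcal C$ from Lemma A.3. Let $S_q$ be the set of permutations of $[q]$, and let

$$
\Omega=\mathcal V\times[J]\times(S_q)^N .
$$

We call $\omega=(v,j,y)\in\Omega$ a *site*. Norms and inner products of functions on $\Omega$ refer to the uniform probability measure. Let $U$ consist of all functions

$$
u(v,j,y)=\sum_{l\in[N]}\sum_{b\in[q]}c^b_v(l)\,\chi_j(y_l(b)),\qquad c^1,\dots,c^q\in\mathcal C. \tag{8}
$$

**Lemma C.1 (Gaussian structure).** For every $u\in U$ there are numbers $\tau_v\ge0$ such that, for all $(v,j)$,

$$
\mathbb E_yu=0,\qquad\mathbb E_yu^2=\tau_v^2d_j.
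$$

In the No case, all 1-Lipschitz functions $F_1,\dots,F_J$ also satisfy

$$
\Big|\mathbb E_\omega F_j(u)-\operatorname{av}_{v,j}\mathbb EF_j(\tau_v\sqrt{d_j}Z)\Big|\le3q^{3/2}\bar d^{-1/2}\epsilon_0\|u\|.
$$

*Proof.* Since $\sum_b\chi_j(y_l(b))=0$, subtracting $\operatorname{av}_bc^b$ from each $c^b$ does not change $u$. So assume $\sum_bc^b=0$.

Fix $(v,j)$. The inner sums $Y_l$ in (8) are independent and centered. For $b\ne b'$, the variables $\chi_j(y_l(b))$ and $\chi_j(y_l(b'))$ have covariance $-d_j/(q-1)$. Thus

$$
\sum_l\mathbb EY_l^2=\tau_v^2d_j,\qquad\text{where }\ \tau_v^2=\frac q{q-1}\sum_b\|c_v^b\|_2^2 .
$$

In particular, $\|u\|^2=\bar d\operatorname{av}_v\tau_v^2$.

Each $|Y_l|$ is at most $q\sum_b\|c^b_v\|_\infty$. In the No case, Lemma A.3 and Cauchy–Schwarz bound the average of this quantity over $v$ by $q^{3/2}\epsilon_0(\operatorname{av}_v\tau_v^2)^{1/2}$. Now apply (6). ∎

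The scale $\tau_v$ does not depend on the type $j$. This is the reason for using permutations, and it matches the single scale $\tau$ in TILT.

### C.2 The clients

Place $M$ clients at each site, so that $m=M|\Omega|$. Clients at $(v,j,y)$ have type $j$ and local variance $\sigma_j^2$. For $w\in\mathbb R^m$, let $\bar w(\omega)$ and $\operatorname{var}_\omega(w)$ be the mean and variance of the $M$ weights at $\omega$.

By Lemma C.1, $U\perp\mathbf 1$. Let $P$ and $Q$ be the orthogonal projections onto $U$ and $(U+\mathbb R\mathbf 1)^\perp$. Set

$$
A=\frac h{\bar d}P+\Lambda Q,\qquad z_\omega^2=\frac{M\zeta_j^2-A_{\omega\omega}}{M-1}.
$$

We take $\Lambda\ge\max\{1,h/\bar d\}$ and $M\ge\max\{2,\Lambda/\min_j\zeta_j^2\}$. Then $0\le A_{\omega\omega}\le\Lambda$ and $z_\omega^2\ge\zeta_j^2-\Lambda/M\ge0$.

Define the Gram matrix of the $\xi_i$ by the positive semidefinite form

$$
\frac1m\Big\|\sum_iw_i\xi_i\Big\|^2=\mathbb E_\omega\big[z_\omega^2\operatorname{var}_\omega(w)\big]+\langle\bar w,A\bar w\rangle .
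$$

Taking $w=\mathbf 1$ shows that $\sum_i\xi_i=0$. Taking a standard basis vector gives

$$
\|\xi_i\|^2=\frac{(M-1)z_\omega^2+A_{\omega\omega}}M=\zeta_j^2 .
$$

So the profile is exactly that of $\mathcal T$. Finally, put $g_i=\bar g+\xi_i$, where $\bar g$ is orthogonal to all $\xi_i$ and $\|\bar g\|^2=\Lambda/m$.

We have $m=O(|\mathcal V|)$, and Gaussian elimination computes the rational Gram matrix in polynomial time. Rational coordinates are also available. Take an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and use the binary expansion of $ab$ to express it as a short sum of squares.

For any $w$, write $\bar w=\mathbf 1+u+e$ with $u\in U$ and $e\perp U$. Then $\|e\|^2=\|Q\bar w\|^2+(\operatorname{av}_iw_i-1)^2$, and so

$$
\mathcal E(w)=\mathbb E_\omega\big[(z_\omega^2+\sigma_j^2)\operatorname{var}_\omega(w)+\sigma_j^2\bar w^2\big]+\frac h{\bar d}\|u\|^2+\Lambda\|e\|^2. \tag{9}
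$$

### C.3 The Yes case

Let $(e_{\ell(v)})_v\in\mathcal C$. Draw $b\in[q]$ uniformly, and give every client at $(v,j,y)$ the weight

$$
1+\chi_j(y_{\ell(v)}(b))\in\{0,1+d_j\}.
$$

The design is unbiased because $y_{\ell(v)}$ is a permutation. For each $b$, it selects exactly a fraction $p_j$ of the clients of type $j$, and its weights sum to $m$.

In (9), all site variances vanish, $e=0$ and $\|u\|^2=\bar d$. Hence $\mathcal E(W)=R(\mathcal T)$.

### C.4 The No case

Put $\mathcal L_\theta(w)=\mathcal E(w)+\theta^2r(w)$ and fix $\Theta>0$. We claim that the parameters can be chosen so that, for all $\theta\le\Theta$,

$$
\mathcal L_\theta(w)\ge\inf_\tau H(\tau,\theta)-\delta/2\quad\text{for all }w, \tag{10}
$$

$$
\mathcal L_\theta(w)\ge H(0,\theta)-\delta/2\quad\text{for all }w\ge0. \tag{11}
$$

Let $\varepsilon=\epsilon_0+\Lambda^{-1/2}+\Lambda/M$. It can be made arbitrarily small by choosing $\epsilon_0$, then $\Lambda$, then $M$. Note that $\|\bar g\|^2\le\varepsilon$. Below, $C$ denotes constants that depend only on $\mathcal T$ and $\Theta$.

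**Step 1: A priori bounds.** We may assume $\mathcal L_\theta(w)\le H(0,\theta)\le C$, since otherwise both claims hold. Because every $\sigma_j$ is positive, $\operatorname{av}_iw_i^2\le C$. Together with (9), this gives

$$
\mathbb E_\omega\operatorname{var}_\omega(w)\le C,\qquad\|u\|\le\|\bar w\|\le C,\qquad\|e\|\le C\Lambda^{-1/2}.
$$

**Step 2: The cost of a site.** Suppose a fraction $p>0$ of the weights at $\omega$ is nonzero. Cauchy–Schwarz gives $\operatorname{var}_\omega(w)\ge\bar w(\omega)^2(1/p-1)$. By (4),

$$
s_j^2\operatorname{var}_\omega(w)+\theta^2p\ge\phi_\theta(s_j|\bar w(\omega)|).
$$

This also holds when $p=0$. Since $z_\omega^2+\sigma_j^2\ge s_j^2-\Lambda/M$, (9) yields

$$
\mathcal L_\theta(w)\ge\mathbb E_\omega\big[\phi_\theta(s_j|\bar w|)+\sigma_j^2\bar w^2\big]+\frac h{\bar d}\|u\|^2-C\varepsilon .
$$

**Step 3: Passing to Gaussians.** Replacing $\bar w$ by $1+u$ changes the expectation by at most $C\|e\|$. This uses the Lipschitz bound for $\phi_\theta$ and Cauchy–Schwarz for the quadratic term.

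By Lemma C.1, the quadratic terms then equal

$$
\operatorname{av}_v\big[\operatorname{av}_j\sigma_j^2(1+\tau_v^2d_j)+\tau_v^2h\big].
$$

The same lemma replaces $u$ by $\tau_v\sqrt{d_j}Z$ inside $\phi_\theta$ at cost $C\epsilon_0$. Therefore

$$
\mathcal L_\theta(w)\ge\operatorname{av}_vH(\tau_v,\theta)-C\varepsilon. \tag{12}
$$

This proves (10) for small $\varepsilon$.

**Step 4: Nonnegative weights.** Write $x_-=\max\{-x,0\}$ and put

$$
\psi(\tau)=\operatorname{av}_j\mathbb E(1+\tau\sqrt{d_j}Z)_- .
$$

This function is nondecreasing, and it is positive for $\tau>0$ because $\bar d>0$.

If $w\ge0$, then $(1+u)_-\le|e|$ at every site. Lemma C.1 gives $\operatorname{av}_v\psi(\tau_v)\le C\varepsilon$. So for any $\tau_0>0$, at most a fraction $C\varepsilon/\psi(\tau_0)$ of the vertices have $\tau_v>\tau_0$.

At the other vertices, the Lipschitz bound gives $H(\tau_v,\theta)\ge H(0,\theta)-C\tau_0$. Since $H\ge0$ everywhere, (12) becomes

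$$
\mathcal L_\theta(w)\ge H(0,\theta)-C\tau_0-C\varepsilon/\psi(\tau_0)-C\varepsilon .
$$

Choosing first $\tau_0$ and then $\varepsilon$ small proves (11).

### C.5 From weight vectors to samplers

The function $H$ is continuous in $\theta$, uniformly in $\tau$. So we can choose $\theta$ with rational square that comes within $\delta/2$ of the supremum in (2). Do the same for (5), and let $\Theta$ exceed both choices.

In the No case, (10) gives

$$
\mathcal L_\theta(w)\ge\Gamma_\beta+\beta\theta^2-\delta\quad\text{for every }w.
$$

Taking expectations shows that $V\ge\Gamma_\beta-\delta$ for every design of rate at most $\beta$.

Suppose an efficient sampler of rate at most $\beta$ has $V\le\Gamma_\beta-2\delta$ on all Yes instances. On them, $\mathbb E\mathcal L_\theta(W)\le\Gamma_\beta+\beta\theta^2-2\delta$. Fix a rational threshold strictly between these two bounds on $\mathcal L_\theta$. Run the sampler, and accept if $\mathcal L_\theta(W)$ is below the threshold.

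No instances are never accepted. Since $\mathcal L_\theta\ge0$, Markov's inequality shows that Yes instances are accepted with probability bounded below by a positive constant. Hence NP = RP.

For nonnegative samplers, use (11) and $D_\beta$, and accept only if also $W\ge0$. ∎

## Appendix D: Proofs of the Consequences

### D.1 Proof of Corollary 3.5

Cauchy–Schwarz gives $\mathrm{Ney}_\beta\ge(\operatorname{av}_i\sigma_i)^2/\beta$. Hence $B\le(1+\rho)\mathrm{OPT}$, and the error term in Theorem 3.3 is $o(\mathrm{OPT})$. Both upper bounds now follow from Lemma 3.1.

For the lower bound in part 1, apply Theorem 3.4 to a template that nearly attains $\alpha^*$. Its Yes instances have $\mathrm{OPT}\le R(\mathcal T)$, and increasing $M$ makes them as large as desired. For part 2, take $h=0$ and $d_j=1/p_j-1$, where the $p_j$ are rational approximations from below to the Neyman probabilities.

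For part 3, insert the Neyman probabilities into the definition of $D_\beta$:

$$
D_\beta\le\mathrm{Ney}_\beta+\rho\big(\mathrm{Ney}_\beta-\operatorname{av}_i\sigma_i^2\big).
$$

Uniform probabilities show that $\operatorname{av}_i\sigma_i^2\ge\beta\,\mathrm{Ney}_\beta$. Thus $\alpha^+\le1+(1-\beta)\rho$. A profile with one type has ratio $1+(1-\beta)\zeta^2/\sigma^2$, which gives equality. ∎

### D.2 Proof of Proposition 3.6

**Part 1.** Let $a=1+\varsigma Z$. If $\varsigma\le4$, then

$$
\mathbb E\phi_\theta(s|a|)\ge2\theta s\,\mathbb E|a|-s^2\mathbb Ea^2\ge2\theta s-17s^2 .
$$

If $\varsigma>4$, then $\Pr(|a|\ge2)\ge1/2$. So the expectation is at least $\phi_\theta(2s)/2\ge2\theta s-2s^2$.

Taking $\theta=\bar s/\beta$ gives $\Gamma_\beta\ge\operatorname{av}_j\sigma_j^2+B-17\operatorname{av}_js_j^2$. Compare this with (5), and note that $B\to\infty$ as $\beta\to0$.

**Part 2.** Here $D_\beta=s^2/\beta-\zeta^2$. Put $\varsigma=\tau\sqrt d$, $a=1+\varsigma Z$ and $\kappa=\min\{1/2,1/\beta-1\}$. Let $p=\beta a$ if $|a-1|\le\kappa$, and $p=\beta$ otherwise.

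Then $0<p\le1$, and $\mathbb Ep=\beta$ by symmetry. By (4), for every $\theta$,

$$
H(\tau,\theta)-\beta\theta^2\le s^2\,\mathbb E\frac{a^2}p-\zeta^2(1+\varsigma^2)
=D_\beta-\varsigma^2\Big(\zeta^2-\frac{s^2}\beta\,\mathbb E\big[Z^2\mathbf 1_{\varsigma|Z|>\kappa}\big]\Big).
$$

This is less than $D_\beta$ for small $\varsigma>0$.

**Part 3.** Put $\epsilon=1-\beta\le0.15$. Then $D_\beta=\sigma^2+s^2\epsilon/\beta\ge\epsilon s^2$. With $\theta=s\vartheta$,

$$
H-\beta\theta^2=\sigma^2(1+\varsigma^2)+s^2\big[\epsilon\vartheta^2-\mathbb E(\vartheta-|a|)_+^2\big].
$$

For the upper bound take $\varsigma=1$, and let $\varphi$ be the standard normal density. The density of $|a|$ is $2\varphi(1)e^{-y^2/2}\cosh y$. It is decreasing, and it exceeds $0.45$ at $y=1$. So the expectation is at least $0.15\vartheta^3$ for $\vartheta\le1$.

For $\vartheta\ge1$ the expectation is at least $0.15\vartheta^2$, since $(\vartheta-|a|)_+\ge\vartheta(1-|a|)_+$. The bracket is therefore at most

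$$
\max_{\vartheta\ge0}\,(\epsilon\vartheta^2-0.15\vartheta^3)<7\epsilon^3.
$$

For the lower bound take $\vartheta=2\epsilon\le1/2$. For every $\varsigma>0$, the density of $|a|$ on $[0,1/2]$ is at most $3\varphi(1)<1$, because $\varsigma^{-1}\varphi(c/\varsigma)\le\varphi(1)/c$ for $c>0$. So the expectation is at most $\vartheta^3/3$, and it is zero when $\varsigma=0$. The bracket is at least $4\epsilon^3/3$. ∎

### D.3 Proof of Corollary 3.8

Apply Theorem 3.4 with one type, $\zeta=\sigma=d=1$, $h=0$ and $\beta=1/2$. Then $R=2$ and $D_\beta=3$. For $z\in\{\pm1\}^m$, the vector $w=\mathbf 1+z$ is nonnegative, and

$$
\mathcal E(w)=\frac1m\Big\|\sum_iz_ig_i\Big\|^2+4r(w).
$$

In the Yes case, some such $w$ has $r(w)=1/2$ and $\mathcal E(w)=2$. Its signed sum therefore vanishes.

In the No case, replace $z$ by $-z$ if necessary so that $r(w)\le1/2$. Then $\mathcal E(w)\ge3-\delta$, and the signed sum has squared norm at least $(1-\delta)m$.

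All $g_i$ have the same squared norm, which lies in $[1,1+\delta]$. Normalize them and rescale $\delta$. Finally, the covariance of a mean-zero signed sum has trace at least $(1-\delta)m$ and rank at most $m$. This gives the operator-norm bound. ∎

### D.4 Proof of Corollary 4.1

Use the rational vectors $\xi_i$ from Section C.2. Let each local noise be a random sign times a fixed rational vector, chosen so that $\mathbb E\|\nu_i\|^2=\sigma_i^2$. When the weights sum to $m$, $\mathcal E$ does not depend on $\bar g$. So (10) and (11) apply in every round.

Suppose every Yes instance had a round with $V(W_t)\le\Gamma_\beta-2\delta$. Simulate the run, apply the test of Section C.5 to every $W_t$, and accept if any test accepts. This accepts Yes instances with constant probability and never accepts No instances. Hence NP = RP. The nonnegative case is the same with $D_\beta$. ∎
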